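# Fully Decorrelated Variable Importance Without Overlap

Claude

*Autonomous unpublished manuscript*

*Decorrelated LOCO removes the dependence between one group of covariates and the rest, but it still changes with the other correlations. Removing them all means evaluating the regression function under the product of the $d$ marginals, which can be exponentially close to singular with respect to the data distribution. We show that several flexible models extrapolate to this distribution anyway. We assume a Gaussian copula whose correlation matrix has eigenvalues in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$. For a sum of $r$ products of univariate functions, of any interaction order, we prove a change-of-measure inequality whose constant is polynomial in $r$ and free of $d$. If the response is bounded and the regression function is a bounded tree ensemble with $r$ leaves, this gives simultaneous confidence intervals for all fully decorrelated LOCO and Shapley values. Their length is at most $\mathrm{poly}(r)(\log(nd)/n)^{\gamma}$ for every $\gamma<\min(1/2,\lambda)$, and exponents above $\min(1/2,\lambda)$ are in general impossible. A polynomial extrapolation bound also holds for ReLU networks with one hidden layer, bounded inputs and bounded weights. With two hidden layers, the required sample size can be exponential in $d$.*

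## 1. Introduction

A measure of variable importance should describe how a regression function uses its inputs. Most measures also reflect how the inputs depend on one another. Let $X=(X_1,\dots,X_d)$ have law $P$ and let $\mu(x)=\mathbb E[Y\mid X=x]$. The LOCO (leave out covariates) parameter of a group $S\subset\{1,\dots,d\}$ is
$$\psi_L(S)=\mathbb E\big[\mathrm{Var}(\mu(X)\mid X_{-S})\big].$$
It is small when $X_S$ is nearly determined by $X_{-S}$, even if $\mu$ depends strongly on $x_S$.

Verdinelli and Wasserman (2021) call this correlation bias. Their remedy is the parameter $\psi_0(S)$, which is LOCO computed under $P_S\otimes P_{-S}$ with $\mu$ held fixed. They found $\psi_0$ hard to estimate, because it involves $\mu$ in regions with few observations, and they turned to low dimensional partially linear models. Verdinelli and Wasserman (2024) argue that every nonparametric correlation-free measure has to extrapolate in this way.

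This paper asks what the extrapolation costs when $d$ is large, the model is flexible, and all of the dependence is removed. The target law is then $P_*=P_1\otimes\cdots\otimes P_d$. Hölder's inequality gives
$$\|h\|_{L^2(P_*)}\le K\,\|h\|_{L^q(P)},$$
where $K$ is determined by a moment of $dP_*/dP$. For Gaussian covariates whose correlation matrix has smallest eigenvalue $\lambda$, this $K$ is finite when $q>2/\lambda$. It is typically exponential in $d$.

Our main result concerns Gaussian copulas with eigenvalues in $[\lambda,\Lambda]$ and functions $h$ that are sums of $r$ products of univariate functions. For these, the inequality holds for the same range $q>2/\lambda$ with
$$K=(2r)^{C(\lambda,\Lambda,q)}.$$
The factors are arbitrary, each product may involve all $d$ covariates, and the terms may cancel. Applied to $h=\hat\mu-\mu$, the inequality turns a bound on prediction error into a bound on the errors of all decorrelated importances at once.

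**Related Work.** The closest result is the Gaussian Hölder and reverse Hölder inequality of Chen, Dafnis and Paouris (2015), which treats a single product. For additive models and Gaussian-type designs, see Guo and Zhang (2022) and Dong and Ma (2023). Simchowitz, Gupta and Zhang (2023) study inner-product models in two blocks of variables, assuming that the training law covers certain product measures. Kalavasis, Zadik and Zampetakis (2024) treat low degree polynomials, with bounds that involve density ratios relative to a log-concave measure. Karakulev and Singh (2026) relate prediction error to importances defined under $P$ itself, for which no extrapolation is needed. Hooker, Mentch and Zhou (2021) and Borgonovo et al. (2026) advise against measures that extrapolate, and D'Amour et al. (2021) explain why overlap is restrictive in high dimensions.

For a fixed number $k$ of blocks, an elementary basis argument passes from one product to a sum of $r$ products at a cost of $r^{k}$ (Lemma 7). Full decorrelation has $k=d$. Our contribution is to remove this dependence on the number of blocks. We know of no earlier bound that does so for interactions of unrestricted order.

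**Paper Outline.** Section 2 defines the parameters. Section 3 states the extrapolation inequalities, and Section 4 applies them to inference. Section 5 gives examples and lower bounds. Section 6 draws a consequence for balancing weights, and Section 7 concludes. The remaining proofs are in the appendix.

## 2. Issues With Decorrelated LOCO

### 2.1 Issue 1: Remaining Correlation Bias

Let $\mu(x)=x_1(x_2-x_3)$. Suppose the covariates are standard Normal, $X_1$ is independent of $(X_2,X_3)$, and $\mathrm{Cor}(X_2,X_3)=\rho$. Then
$$\psi_0(\{1\})=2(1-\rho),\qquad \psi_0(\{2\})=1.$$
The ranking reverses at $\rho=1/2$, although neither $\mu$ nor any marginal has changed.

Suppose we require a measure that depends on $P$ only through its marginals and that equals LOCO for independent covariates. Then it must be
$$\psi_*(S)=\mathbb E_*\big[\mathrm{Var}_*(\mu(X)\mid X_{-S})\big],$$
where the star refers to $P_*$. This is the total Sobol' index under the product of the marginals.

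The same law gives a correlation-free Shapley value, namely that of Owen (2014) for independent inputs:
$$\phi_*(j)=\frac1{d!}\sum_\pi \mathbb E_*\Big[\big(\mathbb E_*[\mu\mid X_{S_{\pi j}\cup\{j\}}]-\mathbb E_*[\mu\mid X_{S_{\pi j}}]\big)^2\Big].$$
Here $S_{\pi j}$ is the set of indices that precede $j$ in the ordering $\pi$. If $\psi$ is any of these parameters, we write $\psi(m)$ for its value when $\mu$ is replaced by $m$.

### 2.2 Issue 2: Loss of Overlap

The influence function of $\psi_0$ contains the ratio of the decorrelated density to the true density. Moderate correlations are enough to make such ratios unusable in high dimensions.

Suppose the covariates form $d/2$ independent Normal pairs, each with a fixed correlation $\rho\in(0,1)$. The fraction of pairs with equal signs distinguishes $P$ from $P_*$ with error probability $e^{-cd}$. Hence there is a set of $P_*$-probability close to one that a sample of subexponential size is unlikely to meet. Estimating $\psi_*$ requires some structure in $\mu$, and we want to know how much.

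## 3. Extrapolation

We use the following assumption on the covariates.

**(G)** $X_j=\varphi_j(\xi_j,\eta_j)$, where $\xi\sim N(0,\Sigma)$ and $\Sigma$ is a correlation matrix with eigenvalues in $[\lambda,\Lambda]$, $0<\lambda\le1\le\Lambda$. The variables $\eta_1,\dots,\eta_d$ are independent of each other and of $\xi$. The maps $\varphi_j$ are measurable.

This covers Gaussian copulas with arbitrary continuous or discrete marginals, as well as latent Normal models for binary or count data. Call $P'$ *admissible* if it is obtained by replacing $\Sigma$ with another correlation matrix whose eigenvalues lie in $[\lambda,\Lambda]$. Both $P_*$ and $P_S\otimes P_{-S}$ are admissible.

### 3.1 Bounded Interaction Rank

A measurable function $h$ has *interaction rank at most $r$* if, for every set $S$, it can be written as
$$h(x)=\sum_{l=1}^r f_l(x_S)\,g_l(x_{-S}).$$
The factors may depend on $S$. The rank of a sum is at most the sum of the ranks, and the rank of a product is at most the product of the ranks. Transforming the coordinates separately does not increase the rank.

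Any sum of $r$ products $\prod_j f_{lj}(x_j)$ has rank at most $r$. Examples are tree ensembles with $r$ leaves in total, MARS models with $r$ terms, and Gaussian kernel expansions with $r$ centers. Every additive model has rank at most 2.

**Theorem 1.** *Assume (G), and let $h$ have interaction rank at most $r$.*

*(a) If $1\le s\le2<q$ and $s<\lambda q$, then*
$$\|h\|_{L^s(P_*)}\le(2r)^C\,\|h\|_{L^q(P)}.$$

*(b) If $q>2\Lambda$, then $\|h\|_{L^2(P)}\le(2r)^C\|h\|_{L^q(P_*)}$.*

*(c) If $|h|\le1$ and $0<\gamma<\lambda/\Lambda$, then $\|h\|_{L^2(P')}\le(2r)^C\|h\|_{L^2(P)}^{\gamma}$ for every admissible $P'$.*

*In each part, $C$ depends only on $\lambda$, $\Lambda$ and the exponents in that part.*

The thresholds in (a) and (b) are sharp for every Normal design whose extreme eigenvalues are $\lambda$ and $\Lambda$. To see this, take $X=\xi$ and $h(x)=e^{tv^Tx}$, where $v$ is a unit eigenvector for $\lambda$. This function has rank one, and the two norms in (a) are $e^{st^2/2}$ and $e^{\lambda qt^2/2}$. Letting $t\to\infty$ shows that (a) fails when $s>\lambda q$. The top eigenvector shows that (b) fails when $q<2\Lambda$.

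The proof has two parts. The paving theorem of Marcus, Spielman and Srivastava (2015) divides the covariates into a bounded number of blocks, with small correlation in operator norm inside each block. The correlation between blocks can then be removed with nearly the sharp exponent.

The correlation inside the blocks is small, but it can still make the two laws nearly singular. We remove all of it in one step with a decoupling inequality, Lemma 6. That lemma is the main new ingredient.

### 3.2 Summable Expansions

Finite rank can be replaced by summability. For $0<a\le1$, define
$$|h|_a=\inf\Big\{\Big(\sum_{l=1}^\infty|c_l|^a\Big)^{1/a}:\ h(x)=\sum_{l=1}^\infty c_l\prod_{j=1}^d f_{lj}(x_j),\ \ |f_{lj}|\le1\Big\}.$$
The function $h$ is real, but the coefficients and the measurable factors may be complex. The expansion need only hold on the product of the ranges of the covariates.

**Theorem 2.** *Assume (G), and let $0<a<1$ and $|h|_a<\infty$. For every admissible $P'$,*
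$$\|h\|_{L^2(P')}\le2\,|h|_a^{1-\theta}\,\|h\|_{L^2(P)}^{\theta},\qquad \theta=\Big(\frac{1-a}{2-a}\Big)^{\lceil10\Lambda/\lambda\rceil}.$$

Example 2 shows that no dimension-free bound of this kind holds at $a=1$.

**Remark.** *Theorem 2 covers ReLU networks with one hidden layer.* Let $m(x)=\sum_{l=1}^Mc_l(w_l^Tx+b_l)_+$ on $[-1,1]^d$, and put $R_l=\|w_l\|_1+|b_l|$ and $W=\sum_l|c_l|R_l$. Extend $t\mapsto t_+$ from $[-1,1]$ to a continuous, piecewise linear function of period 4. Its Fourier coefficients are $O(k^{-2})$, so their $2/3$ powers are summable. Each function $e^{i\omega w^Tx}$ is a product of factors of modulus one. Expanding each unit in the variable $(w_l^Tx+b_l)/R_l$ gives, for an absolute constant $c$,
$$|m|_{2/3}\le c\Big(\sum_l(|c_l|R_l)^{2/3}\Big)^{3/2}\le c\sqrt M\,W.$$

## 4. Inference

### 4.1 From Prediction to Importance

Let $\hat\mu$ be any fitted function, and let $\mathcal E=\|\hat\mu-\mu\|_{L^2(P)}^2$ be its excess prediction risk.

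**Corollary 3.** *Assume (G), $|\mu|\le1$ and $|\hat\mu|\le1$.*

*(a) Suppose that $\mu$ and $\hat\mu$ have interaction rank at most $r$, and let $0<\gamma<\min(1/2,\lambda)$. If $\psi$ is any of the $\psi_*(S)$ or $\phi_*(j)$, then*
$$|\psi(\hat\mu)-\psi(\mu)|\le(2r)^{C(\lambda,\Lambda,\gamma)}\,\mathcal E^{\gamma}.$$
*The same bound holds for every $\psi_0(S)$ when $0<\gamma<\lambda/(2\Lambda)$.*

*(b) Suppose instead that $|\hat\mu-\mu|_a<\infty$ for some $a\in(0,1)$. For all three families of parameters,*
$$|\psi(\hat\mu)-\psi(\mu)|\le8\,|\hat\mu-\mu|_a^{1-\theta}\,\mathcal E^{\theta/2}.$$

The corollary does not depend on how $\hat\mu$ was fitted. It evaluates $\psi(\hat\mu)$ under the true target law. The next result also accounts for estimating the marginals.

### 4.2 Confidence Intervals

Let $\mathcal T_r$ be the set of sums of regression trees, with splits of the form $x_j\le t$, that have at most $r$ leaves in total and are bounded by 1 in absolute value. We observe $n$ independent copies of $(X,Y)$. We report the range of the parameter over all well-fitting models, an idea used by Fisher, Rudin and Dominici (2019). The steps are as follows.

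1. Let $R_n(m)$ be the empirical mean squared error. With $c_0$ a sufficiently large absolute constant, put
$$\omega_n=c_0\,\frac{r\log(2nd)+\log(1/\alpha)}n,\qquad e_n=8r\sqrt{\frac{\log(4d/\alpha)}{2n}}.$$
2. Let $\mathcal M_n=\{m\in\mathcal T_r:R_n(m)\le\inf_{\mathcal T_r}R_n+\omega_n/2\}$.
3. For $\psi=\psi_*(S)$ or $\psi=\phi_*(j)$, compute $\hat\psi(m)$ by using the product of the empirical marginals in place of $P_*$.
4. Report
$$C_n(\psi)=\Big[\inf_{m\in\mathcal M_n}\hat\psi(m)-e_n,\ \sup_{m\in\mathcal M_n}\hat\psi(m)+e_n\Big]\cap[0,1].$$

The construction needs no density estimate and no knowledge of $\Sigma$, $\lambda$ or $\Lambda$.

**Theorem 4.** *Suppose that $|Y|\le1$ and $\mu\in\mathcal T_r$. For every covariate distribution, there is an event of probability at least $1-\alpha$ on which all the intervals $C_n(\psi)$ cover their parameters. If (G) holds and $0<\gamma<\min(1/2,\lambda)$, then on the same event every interval has length at most*
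$$(2r)^{C(\lambda,\Lambda,\gamma)}\Big(\frac{\log(2nd/\alpha)}n\Big)^{\gamma}.$$

In particular, the intervals shrink when $\log d$ and $r$ grow like sufficiently small powers of $n$.

## 5. Examples

The examples show which restrictions are needed. In the first three, $Y\in\{-1,1\}$, $d=2k+2$, and $\xi$ consists of independent pairs $(\xi_{2i-1},\xi_{2i})$ with correlation $1-\lambda\in(0,1)$. The eigenvalues of $\Sigma$ are $\lambda$ and $2-\lambda$. Put
$$\bar\rho=\frac2\pi\arcsin(1-\lambda),\qquad \Delta(x)=\bar\rho-\frac1k\sum_{i=2}^{k+1}x_{2i-1}x_{2i}.$$

**Example 1: one small tree.** Let $X=\xi$ and $\mu\in\mathcal T_3$.

**Example 2: an average of many trees.** Let $X_j=\mathrm{sign}(\xi_j)$, and let $\mu$ be either $0$ or $x_1\Delta(x)/2$. The second function is an average of $k$ trees of depth three, and it satisfies $|\mu|_1\le1$.

**Example 3: two hidden layers.** Let $X_j=\mathrm{sign}(\xi_j)$, and let $\mu$ be either $0$ or
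$$\tfrac12\big(\Delta(x)-\bar\rho/2+x_1-1\big)_+.$$
Since $xx'=1-|x-x'|$ for signs, this is a ReLU network with two hidden layers, $d$ units and bounded weights. It detects decorrelated inputs, in the spirit of Slack et al. (2020).

**Theorem 5.** *There is a constant $c=c(\lambda)>0$ with the following property. In each example, even when $P$ is known, every estimator of $\psi_*(\{1\})$ has error at least $\epsilon$ with probability at least $1/4$ for some allowed $\mu$, where:*

1. *in Example 1, $\epsilon=c\max\{n^{-1/2},\,n^{-\lambda}/\log(2n)\}$;*
2. *in Example 2, $\epsilon=c$, provided $n\le k$;*
3. *in Example 3, $\epsilon=c$, provided $n\le\frac12e^{k\bar\rho^2/8}$.*

Example 1 shows that the exponent in Theorem 4 cannot exceed $\min(1/2,\lambda)$ when $\Lambda\ge2-\lambda$.

In Example 2, the nonzero function has rank at most $k+1$. Its $L^q(P)$ norm is $O(k^{-1/2})$ by Hoeffding's inequality, while its $L^1(P_*)$ norm is at least $\bar\rho/2$. So Theorem 1(a) needs a positive power of $r$, and Theorem 2 needs $a<1$.

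Example 3 shows that the remark after Theorem 2 does not extend to a second hidden layer.

**Example 4: a strong common factor.** Let $X\sim N(0,\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T)$ with $0<\lambda<1$, and let
$$h(x)=\frac1d\sum_j(x_j-\bar x)^2-\lambda.$$
This function has rank at most 3. Under $P$ it is distributed as $\lambda(\chi^2_{d-1}/d-1)$, which tends to zero in every $L^q$ as $d\to\infty$. Under $P_*$ it tends to $1-\lambda$. Hence the bound on the largest eigenvalue cannot be dropped from Theorem 1(a).

## 6. Balancing Weights

Verdinelli and Wasserman (2021) also suggest decorrelating with weights that match the moments of finitely many product functions. Theorem 1 bounds the size of such weights in the population.

Assume (G). Let $h_1,\dots,h_r$ be bounded products of univariate functions, and let $q>\max(2,1/\lambda)$. Every function in their span has rank at most $r$. By Theorem 1(a) with $s=1$, the functional $h\mapsto\mathbb E_*h$ has norm at most $(2r)^C$ on this subspace of $L^q(P)$. The Hahn–Banach theorem then gives a weight $w$, possibly signed, with
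$$\mathbb E[w(X)h_l(X)]=\mathbb E_*[h_l(X)]\quad(l\le r),\qquad\|w\|_{L^{q/(q-1)}(P)}\le(2r)^C.$$
The same norm of the exact density ratio can be exponential in $d$.

## 7. Conclusion

Under a well-conditioned Gaussian copula, full decorrelation does not require overlap. For bounded tree ensembles, and for one-hidden-layer ReLU networks with bounded inputs and weights, the cost is polynomial in the size of the model and does not otherwise involve the dimension. For tree ensembles of fixed size, the worst-case rate exponent is $\min(1/2,\lambda)$.

The results have limits. The power $C$ given by the proof is large, and we do not claim that it or $\theta$ is optimal. The bounds are uninformative for forests with more leaves than observations, and Example 2 shows that some restriction of this kind is unavoidable. We have not addressed the computation of the intervals in Section 4.2. The endpoint $s=\lambda q$ and the extension to other copulas remain open.

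## 8. Appendix

### 8.1 Notation and Cited Results

Write $\mathbb E_\Gamma$ and $\|\cdot\|_{u,\Gamma}$ for the expectation and the $L^u$ norm under $N(0,\Gamma)$. For matrices, $\|\cdot\|$ is the operator norm.

Let $G$ be square integrable under $N(0,I)$. Let $G_N$ be its projection onto the Hermite polynomials of total degree $N$, and let $T_\tau G=\sum_N\tau^NG_N$. Given a set $S$, we view $G(x_S,x_{-S})$ as the kernel of an operator between two standard Gaussian $L^2$ spaces. We write $\|G\|_S$ for the sum of its singular values. If the operator has rank at most $R$, then $\|G\|_S\le\sqrt R\,\|G\|_{2,I}$.

We use the following known results.

**(F1) Gaussian Hölder inequality** (Chen, Dafnis and Paouris, 2015, Theorem 1). Let $(\zeta_1,\dots,\zeta_k)\sim N(0,\Gamma)$, where each block $\zeta_i$ is standard Normal and $\Gamma\preceq pI$. Then $\mathbb E\prod_if_i(\zeta_i)\le\prod_i(\mathbb Ef_i(\zeta_i)^p)^{1/p}$ for nonnegative measurable $f_i$.

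**(F2) Paving** (Marcus, Spielman and Srivastava, 2015). For each $\epsilon>0$ there is an integer $k(\epsilon)$ with the following property. For every symmetric matrix $A$ with zero diagonal, of any size, the indices can be divided into at most $k(\epsilon)$ blocks so that each diagonal block has norm at most $\epsilon\|A\|$.

**(F3) Hypercontractivity** (Nelson, 1973). For $0<\tau\le1$, we have $\|T_\tau G\|_{2,I}\le\|G\|_{1+\tau^2,I}$.

**(F4) Subadditivity** (McCarthy, 1967). For $0<a\le1$, the sum of the $a$th powers of the singular values is a subadditive function of the operator.

### 8.2 A Decoupling Inequality

A random split of the indices is the standard way to decouple a quadratic form with zero diagonal (see de la Peña and Giné, 1999). We need to decouple all powers of such a form with a single split. Repeated indices make the usual identity fail for powers. The idea is to randomize only the terms that lower both of their coordinates to degree zero, since no index can occur in two such terms.

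**Lemma 6.** *Let $A$ be symmetric with zero diagonal, and suppose $\|A\|\le\delta$ with $0<\delta\le1/10$. Put $\tau=\sqrt{10\delta}$, and let $S$ be a uniformly random subset of $\{1,\dots,d\}$. For every $G\in L^2(N(0,I))$,*
$$|\mathbb E_{I+A}G|\le2\,\mathbb E_S\|T_\tau G\|_S.\tag{1}$$
*In particular, if $h$ is bounded and has interaction rank at most $r$, then*
$$\|h\|_{2,I+A}\le\sqrt{2r}\,\|h\|_{2(1+10\delta),I}.\tag{2}$$

**Proof.** *Step 1: expansion.* Put $L=\frac12\sum_{i,j}A_{ij}\partial_i\partial_j$. For a polynomial $G$, the expectation $\mathbb E_\Gamma G$ is the value at zero of $\exp(\frac12\sum\Gamma_{ij}\partial_i\partial_j)G$. Hence $\mathbb E_{I+A}G=\mathbb E_I[e^LG]$. Since $L$ lowers the Hermite degree by two,
$$\mathbb E_{I+A}G=\sum_{k\ge0}\frac{L^kG_{2k}}{k!},\tag{3}$$
where each $L^kG_{2k}$ is a constant. Because $\|A\|<1$, the density of $N(0,I+A)$ relative to $N(0,I)$ is square integrable. Thus (3) extends to every square integrable $G$.

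*Step 2: randomization.* Let $e_\nu$, $\nu\in\mathbb N^d$, be the orthonormal Hermite basis, so that $\partial_je_\nu=\sqrt{\nu_j}\,e_{\nu-1_j}$. Write $\partial_j=U_j+V_j$, where
$$U_je_\nu=\mathbf 1\{\nu_j=1\}\,e_{\nu-1_j},\qquad V_je_\nu=\mathbf 1\{\nu_j\ge2\}\sqrt{\nu_j}\,e_{\nu-1_j}.$$
Operators with different indices commute. Let $\varepsilon_j=1$ for $j\in S$ and $\varepsilon_j=-1$ otherwise, and define
$$L_S=L-\frac12\sum_{i,j}\varepsilon_i\varepsilon_jA_{ij}U_iU_j.$$
We claim that
$$\mathbb E_S[L_S^k]=L^k\quad\text{for every }k.\tag{4}$$

To see this, expand the power into words in the operators $\partial_j$ and $U_j$. After $U_j$ acts, the degree in coordinate $j$ is zero, and no operator raises it. Hence any word that contains $U_j$ twice vanishes. In every other word the signs have distinct indices, where we use $A_{jj}=0$. Such a word has mean zero unless it contains no signs. The words with no signs sum to $L^k$, which proves (4).

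*Step 3: a norm bound.* We show that every $H$ of Hermite degree exactly $N$ satisfies
$$\|L_SH\|_S\le\tfrac52\,N\delta\,\|H\|_S.\tag{5}$$

Split $H$ according to its degree $N_1$ in $x_S$ and its degree $N_2=N-N_1$ in $x_{-S}$. The pieces have mutually orthogonal row spaces and mutually orthogonal column spaces. So their singular value decompositions together form one for $H$. It is therefore enough to prove (5) for $H=f\otimes g$, where $f$ and $g$ are unit vectors of degrees $N_1$ and $N_2$.

The ranges of $U_j$ and $V_j$ are orthogonal, so
$$\sum_{j\in S}\big(\|U_jf\|^2+\|V_jf\|^2\big)=\sum_{j\in S}\|\partial_jf\|^2=N_1.$$
The same holds for $g$ with $N_2$.

The terms of $L_S$ with one index on each side give
$$\sum_{i\in S,\,j\notin S}A_{ij}\big(\partial_if\otimes\partial_jg+U_if\otimes U_jg\big).$$
Hölder's inequality for Schatten norms gives
$$\Big\|\sum_{i\in S,\,j\notin S} A_{ij}f_i\otimes g_j\Big\|_S\le\|A\|\Big(\sum_i\|f_i\|^2\Big)^{1/2}\Big(\sum_j\|g_j\|^2\Big)^{1/2}.$$
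These terms therefore contribute at most $2\delta\sqrt{N_1N_2}\le\delta N$.

The terms with both indices in $S$ give $(Kf)\otimes g$, where
$$K=\frac12\sum_{i,j\in S}A_{ij}(\partial_i\partial_j-U_iU_j)=\sum_{i,j\in S}A_{ij}V_i\big(U_j+\tfrac12V_j\big).$$
If $N_1<2$, then $Kf=0$. Otherwise, note that $V_iV_i^*$ is diagonal in the Hermite basis, with entries $(\nu_i+1)\mathbf 1\{\nu_i\ge1\}\le2\nu_i$. For a unit vector $f'$ of degree $N_1-2$, it follows that
$$|\langle f',Kf\rangle|\le\delta\Big(\sum_{i\in S}\|V_i^*f'\|^2\Big)^{1/2}\Big(\sum_{j\in S}\|(U_j+\tfrac12V_j)f\|^2\Big)^{1/2}\le\sqrt2\,\delta N_1.$$
In the same way, the terms with both indices outside $S$ contribute at most $\sqrt2\,\delta N_2$. The total is at most $(1+\sqrt2)\delta N$, which proves (5).

*Step 4: summation.* Apply (5) with $N=2k,2k-2,\dots,2$ and use (4). This gives
$$|L^kG_{2k}|\le k!\,(5\delta)^k\,\mathbb E_S\|G_{2k}\|_S.$$

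Projection onto total degree $N$ does not increase $\|\cdot\|_S$. Indeed, let $\Pi_i$ and $\Pi_i'$ be the projections onto degree $i$ on the two sides. Then $G_N$ is the average, over independent signs $\sigma_0,\dots,\sigma_N$, of the operator $(\sum_i\sigma_i\Pi_i)\,G\,(\sum_i\sigma_i\Pi'_{N-i})$. Applying this to $T_\tau G$ gives $\|G_{2k}\|_S\le(10\delta)^{-k}\|T_\tau G\|_S$. Substituting in (3) and summing $2^{-k}$ proves (1).

For (2), take $G=h^2$. For each $S$, the operator $G$ has rank at most $r^2$. So does $T_\tau G$, because $T_\tau$ acts separately on the two sides. By (F3), $\|T_\tau G\|_S\le r\|G\|_{1+10\delta,I}$. Now apply (1) and take square roots. $\Box$

### 8.3 A Bounded Number of Blocks

Call $h$ a *grid function* if each axis has a finite partition into Borel sets of positive measure such that $h$ is constant on the product cells.

We use the following elementary fact. Divide the coordinates into blocks, and let $\mathcal V_i$ be the span of the sections of $h$ obtained by fixing all coordinates outside block $i$. If $h$ has interaction rank at most $r$, then $\dim\mathcal V_i\le r$ and $h\in\bigotimes_i\mathcal V_i$. To prove the second claim, expand $h$ in a basis of $\mathcal V_1$. The coefficients are linear combinations of finitely many functions $h(t,\cdot)$, so their sections lie in the remaining $\mathcal V_i$. The claim follows by induction.

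**Lemma 7.** *Divide the coordinates into at most $k$ blocks. Suppose that $A$ vanishes on the diagonal blocks and that $0\preceq I+A\preceq pI$. If $h$ is a grid function of interaction rank at most $r$ and $u\ge1$, then*
$$\|h\|_{u,I+A}\le r^k\,\|h\|_{pu,I}.$$

**Proof.** Give each $\mathcal V_i$ the standard Gaussian $L^{pu}$ norm. By Auerbach's lemma, it has a basis of unit vectors $f_{il}$ whose coordinate functionals have norm one. By the Hahn–Banach theorem, these functionals are represented by unit vectors $f^*_{il}$ in the dual Lebesgue space. Thus
$$h=\sum_{l_1,\dots,l_k}c_{l_1\cdots l_k}\prod_if_{il_i},\qquad c_{l_1\cdots l_k}=\mathbb E_I\Big[h\prod_if^*_{il_i}\Big].$$
By Hölder's inequality and independence, each coefficient is at most $\|h\|_{pu,I}$ in absolute value. By (F1), each product satisfies $\|\prod_if_{il_i}\|_{u,I+A}\le1$. There are at most $r^k$ terms. $\Box$

Both lemmas start from the identity covariance. The following observation lets us start elsewhere.

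**Conditioning.** Suppose that $\Gamma\succeq\ell I$ with $\ell>0$, and that $I+A\succeq0$. Let $Z\sim N(0,\Gamma-\ell I)$ be independent of $\zeta$. Then $Z+\sqrt\ell\,\zeta$ has covariance $\Gamma$ if $\zeta\sim N(0,I)$, and covariance $\Gamma+\ell A$ if $\zeta\sim N(0,I+A)$.

Suppose that $\|h\|_{u,I+A}\le K\|h\|_{v,I}$, with $u\le v$, for all grid functions of rank at most $r$. Apply this to $h(Z+\sqrt\ell\,\cdot)$, raise it to the power $u$, average over $Z$, and use Jensen's inequality. The result is
$$\|h\|_{u,\Gamma+\ell A}\le K\,\|h\|_{v,\Gamma}.\tag{6}$$

### 8.4 Proofs

**Proof of Theorem 1.** *Reduction.* For fixed $\eta$, the function $\xi\mapsto h(\varphi_1(\xi_1,\eta_1),\dots,\varphi_d(\xi_d,\eta_d))$ has rank at most $r$. We can average over $\eta$ as in the proof of (6). So it is enough to prove (a) and (b) when $X=\xi$.

We may also assume that $h$ is a grid function. By the fact in Section 8.3, $h$ is a multilinear function of finite vectors $b_1(x_1),\dots,b_d(x_d)$ of measurable functions. Multiplying $h$ by $\prod_j\mathbf 1\{|b_j(x_j)|\le M\}$ does not increase its rank. By monotone convergence, we may therefore assume that the $b_j$ are bounded.

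Now partition each axis into finitely many Borel sets on which $b_j$ is nearly constant, and replace $x_j$ by a fixed point of its set. This approximates $h$ uniformly without increasing the rank. Finally, merge any null sets of the partition into a set of positive measure.

*Paving.* Let $0<\epsilon\le\lambda/12$, to be chosen below, and put
$$\ell=\lambda-2\epsilon,\qquad\kappa=1+10\epsilon/\ell.$$
Then $\epsilon/\ell\le1/10$. The matrix $\Sigma-I$ has zero diagonal and norm at most $\Lambda$. By (F2), there is a division into at most $k=k(\epsilon/\Lambda)$ blocks such that
$$\Sigma=I+D+B.$$
Here $D$ is block diagonal with zero diagonal and $\|D\|\le\epsilon$, while $B$ vanishes on the diagonal blocks. Note that $\|B\|\le2\Lambda$ and $-B\preceq bI$, where $b=1-\lambda+\epsilon$.

*Part (a).* Since $q>\max(2,s/\lambda)$, we can choose $\epsilon$ so that $\kappa\max(2,s/\ell)\le q$. Put $\ell_t=1-\epsilon-tb$, so that $\ell_1=\ell$. For $H\in\{0,D\}$ and $t\in[0,1]$, we have $I+H+tB\succeq\ell_tI$.

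Let $0\le t\le t'\le1$ with $t'-t\le\ell/(2\Lambda)$. The matrix $A=-(t'-t)B/\ell_{t'}$ satisfies
$$0\preceq I+A\preceq(\ell_t/\ell_{t'})\,I.$$
By Lemma 7 and (6), applied with $\Gamma=I+H+t'B\succeq\ell_{t'}I$, every $u\ge1$ satisfies
$$\|h\|_{u,\,I+H+tB}\le r^k\,\|h\|_{u\ell_t/\ell_{t'},\,I+H+t'B}.$$
The ratios $\ell_t/\ell_{t'}$ telescope. With $J=\lceil2\Lambda/\ell\rceil$, we obtain for all $0\le t\le t'\le1$
$$\|h\|_{u,\,I+H+tB}\le r^{kJ}\,\|h\|_{u\ell_t/\ell_{t'},\,I+H+t'B}.\tag{7}$$

Let $t_0$ be the largest $t\in[0,1]$ with $s\ell_0/\ell_t\le2$. It exists because $s\le2$. Then
$$\begin{aligned}\|h\|_{s,I}&\le r^{kJ}\,\|h\|_{2,\,I+t_0B}\\&\le r^{kJ}\sqrt{2r}\,\|h\|_{2\kappa,\,I+D+t_0B}\\&\le r^{2kJ}\sqrt{2r}\,\|h\|_{2\kappa\ell_{t_0}/\ell,\,\Sigma}.\end{aligned}$$
The first line is (7) with $H=0$. The second is (2) and (6), with $\Gamma=I+D+t_0B$ and $A=-D/\ell$. The third is (7) with $H=D$.

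If $t_0=1$, the last exponent is $2\kappa$. Otherwise it is $\kappa s\ell_0/\ell\le\kappa s/\ell$. In both cases it is at most $q$. This proves (a) with $C=2kJ+1/2$.

*Part (b).* Choose $\epsilon$ so that $2\kappa(\Lambda+\epsilon)\le q$. The matrix $I+B=\Sigma-D$ has eigenvalues in $[\ell,\Lambda+\epsilon]$. Apply (2) and (6) with $\Gamma=I+B$ and $A=D/\ell$, and then apply Lemma 7:
$$\|h\|_{2,\Sigma}\le\sqrt{2r}\,\|h\|_{2\kappa,\,I+B}\le\sqrt{2r}\,r^k\,\|h\|_{2\kappa(\Lambda+\epsilon),\,I}.$$

*Part (c).* Choose $q_1>2\Lambda$ and $q_2>2/\lambda$ with $4/(q_1q_2)=\gamma$. Apply (b) to $P'$ with exponent $q_1$, and then apply (a) with $s=2$ and exponent $q_2$. After each step, use the inequality $\|h\|_q\le\|h\|_2^{2/q}$, which holds because $|h|\le1$. $\Box$

**Proof of Theorem 2.** By scaling, it is enough to show that
$$\int h^2\,dP'\le4\Big(\int h^2\,dP\Big)^\theta$$
whenever $h$ has an expansion with $\sum_l|c_l|^a\le1$. By conditioning on $\eta$ and using Jensen's inequality, we may take $X=\xi$.

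The function $G=h^2$ has an expansion of the same kind, with coefficients $c_lc_{l'}$, and $0\le G\le1$. Fix $S$, and let $\sigma_i$ be the singular values of $G$. Each product in the expansion is an operator of rank at most one and norm at most one. By (F4) and a passage to the limit, $\sum_i\sigma_i^a\le1$. Also $\sum_i\sigma_i^2=\mathbb E_IG^2\le\mathbb E_IG$.

Put $\beta=(1-a)/(2-a)$, so that $a(1-\beta)+2\beta=1$. Hölder's inequality gives $\|G\|_S\le(\mathbb E_IG)^\beta$. By (1) with $\delta=1/10$,
$$\mathbb E_{I+A}G\le2(\mathbb E_IG)^\beta$$
for every symmetric $A$ with zero diagonal and $\|A\|\le1/10$.

This bound also applies to $G(z+\sqrt\lambda\,\cdot)$ for every $z$. Conditioning as in Section 8.3 and using Jensen's inequality, we get $\mathbb E_{\Gamma+\lambda A}G\le2(\mathbb E_\Gamma G)^\beta$ whenever $\Gamma\succeq\lambda I$.

Let $\Sigma'$ be the correlation matrix of $P'$. Take $J=\lceil10\Lambda/\lambda\rceil$ and $A=(\Sigma'-\Sigma)/(J\lambda)$. Every matrix on the segment from $\Sigma$ to $\Sigma'$ dominates $\lambda I$, so we may apply the last bound $J$ times. Since $\beta\le1/2$,
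$$\mathbb E_{\Sigma'}G\le2^{1+\beta+\beta^2+\cdots}(\mathbb E_\Sigma G)^{\beta^J}\le4(\mathbb E_\Sigma G)^\theta.\qquad\Box$$

**Proof of Corollary 3.** Each parameter has the form $\psi(m)=\langle m,Qm\rangle_{L^2(P')}$, where $P'$ is $P_*$ or $P_S\otimes P_{-S}$. The operator $Q$ is an average of differences of two conditional expectations. So $Q$ is self-adjoint and $\|Qm\|_\infty\le2\|m\|_\infty$. Hence
$$|\psi(\hat\mu)-\psi(\mu)|=|\langle\hat\mu-\mu,\,Q(\hat\mu+\mu)\rangle|\le4\|\hat\mu-\mu\|_{L^1(P')}.$$

In (a), the function $h=(\hat\mu-\mu)/2$ has rank at most $2r$ and satisfies $|h|\le1$. For $P'=P_*$, apply Theorem 1(a) with $s=1$ and $q=1/\gamma$, and use $\|h\|_{L^q(P)}\le(\int h^2dP)^\gamma$. For $\psi_0(S)$, apply Theorem 1(c) with exponent $2\gamma$. Numerical factors are absorbed by increasing $C$.

Part (b) follows from the same display and Theorem 2. $\Box$

**Proof of Theorem 4.** Let $\mathcal N(u)$ be the largest covering number of $\mathcal T_r$ at radius $u$ in the empirical $L^1$ norm on $n$ points. We use Theorem 11.4 of Györfi et al. (2002) in the following form. There is an absolute constant $c>0$ such that, when $Y$ and the functions in the class are bounded by 1, the event
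$$\|m-\mu\|_{L^2(P)}^2\le2\{R_n(m)-R_n(\mu)\}+\omega\quad\text{for all }m\in\mathcal T_r\tag{8}$$
has probability at least $1-14\,\mathcal N(c\omega)e^{-cn\omega}$.

A forest with at most $r$ leaves has at most $2^{2r+1}$ possible shapes and fewer than $r$ splits. Each split acts on the $n$ points in at most $d(n+1)$ ways. Once these are fixed, the fitted values lie in the unit ball of a space of dimension at most $r$. Hence $\mathcal N(u)\le(c'nd/u)^r$ for $u\le1$, with $c'$ absolute. If $c_0$ is large enough, (8) holds with $\omega=\omega_n$ with probability at least $1-\alpha/2$. On this event $\mu\in\mathcal M_n$, and every $m\in\mathcal M_n$ has excess risk at most $2\omega_n$.

Let $\delta_n=\sqrt{\log(4d/\alpha)/(2n)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with probability at least $1-\alpha/2$ all $d$ empirical distribution functions are uniformly within $\delta_n$ of the true ones.

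The thresholds of any $m\in\mathcal T_r$ define a grid. If coordinate $j$ has $k_j$ thresholds, its true and empirical cell probabilities differ by at most $k_j\delta_n$ in total variation. So the two product laws on the grid differ by at most $r\delta_n$. With $X$ and $X'$ independent draws from $P_*$, the value of $\psi_*(S)$ at $m$ is
$$\tfrac12\,\mathbb E\big(m(X)-m(X'_S,X_{-S})\big)^2.$$
The integrand, including the factor $1/2$, lies in $[0,2]$. Using the empirical marginals therefore changes this value by at most $4r\delta_n$. Each $\phi_*(j)$ is an average of differences of two such values. Thus $|\hat\psi(m)-\psi(m)|\le e_n$ for all the parameters and all $m\in\mathcal T_r$.

On the intersection of the two events, every interval covers its parameter. Under (G), Corollary 3(a) bounds each length by $4e_n+2(2r)^C(2\omega_n)^\gamma$. If $\log(2nd/\alpha)\le n$, this gives the stated bound after increasing $C$. Otherwise the stated bound exceeds one. $\Box$

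**Proof of Theorem 5.** We use Le Cam's two-point method. Suppose two laws of the sample are within $1/2$ in total variation. Then, under one of them, any estimator errs by at least half the gap between the parameter values with probability at least $1/4$.

The total variation condition holds if the two regression functions differ only on a set of $P$-probability at most $1/(2n)$. It also holds if the $\chi^2$ divergence for one observation is at most $1/(4n)$, since the divergence for the sample is then at most $e^{1/4}-1<1$.

*Example 1.* Compare $0$ with $\mathbf 1\{x_1>t,\ x_2\le-t\}$, where $t=\sqrt{\lambda\log(2n)}$. Since $\xi_1-\xi_2\sim N(0,2\lambda)$, the two functions differ with probability at most $e^{-t^2/\lambda}=1/(2n)$. With $\Phi$ the standard Normal distribution function, the gap is
$$\Phi(t)(1-\Phi(t))^2\ge c\,n^{-\lambda}/\log(2n).$$

Next compare $\frac12\mathrm{sign}(x_1)$ with $(\frac12+\frac1{4\sqrt n})\,\mathrm{sign}(x_1)$, taking $\mathrm{sign}(0)=-1$. The $\chi^2$ divergence is $1/(12n)$, and the gap is at least $1/(4\sqrt n)$.

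*Example 2.* Under $P$, the products $X_{2i-1}X_{2i}$ are independent signs with mean $\bar\rho$. The $\chi^2$ divergence from the model $\mu=0$ is therefore $\mathbb E\Delta^2/4\le1/(4k)\le1/(4n)$. Under $P_*$, we have $\mathbb E_*\Delta=\bar\rho$. So the gap is $\mathbb E_*\Delta^2/4\ge\bar\rho^2/4$.

*Example 3.* The nonzero function equals $\frac12\mathbf 1\{x_1=1\}(\Delta-\bar\rho/2)_+$, which lies in $[0,1]$. By Hoeffding's inequality, it is nonzero with $P$-probability at most $e^{-k\bar\rho^2/8}\le1/(2n)$. By Jensen's inequality, the gap is
$$\tfrac1{16}\,\mathbb E_*(\Delta-\bar\rho/2)_+^2\ge\bar\rho^2/64.\qquad\Box$$

## References

Borgonovo, E., Cappelli, F., Lu, X., Plischke, E. and Rudin, C. (2026). Trustworthy feature importance avoids unrestricted permutations. arXiv:2604.11253.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280.

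D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* 221.

de la Peña, V. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer.

Dong, K. and Ma, T. (2023). First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR.*

Fisher, A., Rudin, C. and Dominici, F. (2019). All models are wrong, but many are useful. *Journal of Machine Learning Research* 20.

Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications* 150.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Hooker, G., Mentch, L. and Zhou, S. (2021). Unrestricted permutation forces extrapolation. *Statistics and Computing* 31.

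Kalavasis, A., Zadik, I. and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.

Karakulev, A. and Singh, P. (2026). When does learning to predict imply learning to explain? Sharp guarantees for global feature importance. arXiv:2612.43029.

Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics* 182.

McCarthy, C. (1967). $c_p$. *Israel Journal of Mathematics* 5.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* 12.

Owen, A. (2014). Sobol' indices and Shapley value. *SIAM/ASA Journal on Uncertainty Quantification* 2.

Simchowitz, M., Gupta, A. and Zhang, K. (2023). Tackling combinatorial distribution shift: A matrix completion perspective. arXiv:2307.06457.

Slack, D., Hilgard, S., Jia, E., Singh, S. and Lakkaraju, H. (2020). Fooling LIME and SHAP. *AIES.*

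Verdinelli, I. and Wasserman, L. (2021). Decorrelated variable importance. arXiv:2111.10853.

Verdinelli, I. and Wasserman, L. (2024). Feature importance: A closer look at Shapley values and LOCO. *Statistical Science* 39.
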